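# Wireless Admission Control against an Adversary via Hypergraph Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflict graph sketches of the physical model of interference have been applied to admission control only for stochastic inputs. We ask: *how well does a sketch perform when links arrive in worst-case order, and can an algorithm that uses the true interference hypergraph do better?*

We consider unweighted links in interference-limited fading metrics, with sensitivities in a known range $[1,\Delta]$. For arbitrary thresholds of at least 1, the optimal randomized competitive ratio against an oblivious adversary is
$$\Theta(\log\log\Delta\cdot\log\log\log\Delta).$$
The previous bound was $O(\log\Delta)$, for uniform thresholds. Our algorithm maintains an independent set in a sketch and uses oblivious power. The lower bound holds on the line for all algorithms, even those that may readjust powers.

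For bounded thresholds, the same ratio is optimal under oblivious power. Adjustable power then gives $\Theta(\log\log\Delta)$ with randomization and $\Theta(\log\Delta)$ without.

## 1 Introduction

Conflicts between pairs are much easier to handle than conflicts within groups. Halldórsson and Tonoyan [7] showed that the hypergraphs describing wireless interference have good *sketches*. A sketch is a graph whose independent sets are all feasible. Its *tightness* is the number of its independent sets needed to cover any feasible set. For arbitrary data rates they obtain tightness $O(\log\log\Delta)$, where $\Delta$ measures the diversity of lengths and rates, and they argue that no pairwise rule does better.

That is a limitation of one method. It is natural to ask whether the same quantity ever limits *all* algorithms. A pairwise rule must commit to a conflict without seeing the rest of the network. Online algorithms have a similar handicap, so we look there.

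**Admission control.** Links arrive one at a time, and each must be admitted or rejected for good. The admitted set must stay feasible, and we want it to be large. An algorithm is *$c$-competitive* if, on every sequence fixed in advance, it admits at least $\mathrm{OPT}/c$ links in expectation. Here OPT is the size of the largest subset that is feasible under some power assignment.

The known worst-case bounds are discouraging. For uniform rates in $\mathbb R^m$, Fanghänel, Geulen, Hoefer and Vöcking [5] proved that deterministic algorithms with length-based powers have ratio $\Omega(\Delta^{m/2})$. They also gave a randomized $O(\log\Delta)$-competitive algorithm, which to our knowledge has not been improved. The sketches of [7] generalize disk graphs, for which the randomized ratio is $\Theta(\log\Delta)$ [4]. In [7], admission control is treated only for stochastic inputs.

We find that sketches do exponentially better than this suggests. Writing $\rho=\log\log\Delta$, they achieve the ratio $O(\rho\log\rho)$. For arbitrary rates, no algorithm does better.

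### 1.1 Our Results

Link $i$ has length $l_i$ and a signal-to-interference threshold $\beta_i\in[1,B]$, which encodes its data rate. Its *sensitivity* is $\sigma_i=\beta_i^{1/\alpha}l_i\in[1,\Delta]$, where $\alpha$ is the path loss exponent.

Under *oblivious power*, the power of a link is a fixed function of its length and threshold. Under *adjustable power*, all powers may be reset after each arrival. In both cases the optimum uses arbitrary powers.

**Theorem 1.** *There is a randomized $O(\log\log\Delta\cdot\log\log\log\Delta)$-competitive algorithm that uses oblivious power, whatever the value of $B$. No randomized algorithm that uses a fixed oblivious assignment is asymptotically better, even on the line with equal thresholds.*

**Theorem 2.** *Let $\lambda=\log\log\min\{\Delta,B\}$. Under adjustable power, the optimal randomized ratio is $\Theta(\log\log\Delta+\lambda\log\lambda)$. The lower bound holds on the line.*

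Both algorithms output independent sets of a sketch defined by a pairwise rule. For randomized admission control, the graph abstraction therefore costs only a constant factor in the worst-case ratio.

The polynomial lower bound for deterministic algorithms also disappears once powers can be adjusted.

**Theorem 3.** *Under adjustable power and for constant $B$, the optimal deterministic ratio is $\Theta(\log\Delta)$. The lower bound holds on the line.*

**Assumptions.** As in [7], noise is neglected and the nodes lie in a *fading metric*, that is, a metric of doubling dimension $m<\alpha$. Links are unweighted and never depart. The algorithm knows $\Delta$ and the model constants, and in Theorems 2 and 3 also $B$. It sees distances only as nodes arrive. Hidden constants depend on $\alpha$ and the doubling constants, and in Theorem 3 on $B$. Logarithms are binary, and inside asymptotic bounds they are taken to be at least 1.

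**Paper Organization.** Section 2 gives a general way to use a sketch online. Section 3 constructs the graphs. Section 4 connects them to the physical model and completes the upper bounds. The lower bounds, which are the most technical part, are in Section 5. Section 6 discusses earlier work.

## 2 Using a Sketch Online

Consider a hypergraph whose vertices arrive online, and call its independent sets *feasible*. Let $G$ be a sketch of it. The vertices carry a linear order $\prec$, which need not be the order of arrival. The *post-neighbors* of $j$ are its neighbors $i\succ j$ in $G$.

Suppose that each arriving vertex $i$ *claims* a finite set $R(i)$ of *resources*, and that each resource $v$ has a weight $w_v\in(0,1]$. We need three properties, with parameters $\kappa,\Lambda\ge1$.

- **Budget.** For every $i$, $\sum_{v\in R(i)}w_v\le1$.
- **Capacity.** At most $\kappa$ vertices of a feasible set claim the same resource.
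- **Cost.** For every $j$ there is a set $U(j)$ of resources, with $\sum_{v\in U(j)}\log(4/w_v)\le\Lambda$, such that each post-neighbor of $j$ claims a resource in $U(j)$.

Offline, only the number of resources in $U(j)$ matters: greedy coloring gives tightness at most $1+\kappa\max_j|U(j)|$. Online, each resource is charged the length of its codeword, and the budget plays the role of Kraft's inequality.

**Theorem 4.** *Given these properties, there is a $4(2\kappa+1)\Lambda$-competitive randomized algorithm whose output is independent in $G$.*

The algorithm combines the exponential prices of [1] with the two-stage scheme of [9].

1. *Filter.* Maintain a set $A$ of *candidates*. If $\ell_v$ candidates claim $v$, its *price* is $w_v(2^{\ell_v}-1)$. An arriving vertex becomes a candidate if the prices of its resources sum to at most 1.
2. *Selection.* Mark each new candidate independently with probability $1/(2\Lambda)$. Admit it if it is marked and has no admitted neighbor.

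The filter is deterministic and does not depend on the selection.

**Lemma 1.** *At the end, $\mathrm{OPT}\le(2\kappa+1)|A|$, and $G[A]$ has at most $\Lambda|A|$ edges.*

*Proof.* A new candidate $i$ raises the sum of all prices by $\sum_{v\in R(i)}w_v2^{\ell_v}\le 1+1$. The final sum is thus at most $2|A|$. For each non-candidate, the final prices of its resources sum to more than 1. By the capacity property, a feasible set contains at most $2\kappa|A|$ non-candidates.

When the last candidate claiming $v$ arrived, the price of $v$ was at most 1. Hence the final load satisfies $w_v(2^{\ell_v-1}-1)\le1$, which gives $\ell_v\le\log(4/w_v)$. By the cost property, each vertex has at most $\Lambda$ post-neighbors in $A$. ∎

*Proof of Theorem 4.* Charge each marked but rejected candidate to an edge joining it to an earlier marked candidate. No edge is charged twice. The expected number admitted is therefore at least
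$$\frac{|A|}{2\Lambda}-\frac{\Lambda|A|}{4\Lambda^2}=\frac{|A|}{4\Lambda}.$$
Lemma 1 gives the ratio. ∎

## 3 Conflict Graphs

Link $i$ has sender $s_i$ and receiver $r_i$. Write $d_{ij}=d(s_i,r_j)$, and let $d(i,j)$ be the least distance between an endpoint of $i$ and an endpoint of $j$. The order $\prec$ is by increasing sensitivity, with ties broken by arrival. The *height* of $i$ is $h_i=\lfloor\log\sigma_i\rfloor$. It lies between 0 and $H=\lceil\log\Delta\rceil$, and we assume $H\ge2$.

*Metric.* There are constants $C_0\ge3$ and $1\le m<\alpha$ such that, for $0<a\le b$, a ball of radius $b$ contains at most $C_0(b/a)^m$ points of mutual distance at least $a$. The real line is one such space.

Fix
$$\tau=\frac{\alpha}{2\alpha-m},\qquad \delta=\frac{1+\tau}{2},$$
so that $1/2<\tau<\delta<1$ and $(1-\tau)\alpha=\tau(\alpha-m)$. Let $\gamma\ge2$ be a constant, chosen in Section 4.

For an integer $1\le T\le H$, put $\phi(n)=\min\{\delta n,T\}$. Links $j\prec i$ are adjacent in $G_T$ if
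$$d(i,j)\le\gamma\,2^{\,h_j+\phi(h_i-h_j)}.$$
Up to rounding, $G_H$ is the graph of [7] for $f(x)=\gamma x^\delta$, in the form based on $d(i,j)$. Smaller values of $T$ truncate it.

**Theorem 5.** *Resources for $G_T$ can be assigned online so that the budget and cost properties hold with $\Lambda=O(\log H+\log T\log\log T)$. Moreover, for each resource there are a number $a>0$ and a set of diameter at most $a$ such that every link claiming the resource has sensitivity at least $a$ and an endpoint in that set.*

*Proof.* For each level $h=0,\dots,H$, partition the nodes online into *cells*. A new node joins the oldest cell whose center is within distance $2^{h-1}$. If there is none, it becomes the center of a new cell. Cells have diameter at most $2^h$, and their centers are more than $2^{h-1}$ apart.

A level-$h$ cell is *near* link $j$ if it has a node within distance $\gamma2^h$ of an endpoint of $j$. By the doubling property, $O(1)$ cells of each level are near $j$.

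Let $K=\lfloor\log(T+1)\rfloor$. There are two kinds of resources.

- Each cell is a resource of weight $1/(4(H+1))$. Link $i$ claims the cells of its two endpoints at the levels $0,\dots,h_i$.
- For $0\le k\le K$, each cell whose level is a multiple of $2^k$ has a separate copy, called a *$k$-checkpoint*, of weight $1/(4(K+1))$. Link $i$ claims the $k$-checkpoints of its two endpoints at the single level $2^k\lfloor h_i/2^k\rfloor$.

The budget property is immediate. So is the last assertion of the theorem, with $a=2^h$ for a resource of level $h$.

Let $U(j)$ consist of the cells near $j$ at level $h_j+T$, if that level exists, and, for each $k$, the $k$-checkpoints near $j$ with level in
$$\big[\,h_j,\;h_j+2^{k+1}/(1-\delta)\,\big].$$
This interval contains $O(1)$ multiples of $2^k$. The cost of $U(j)$ is thus $O(\log H+K\log K)$.

Let $i$ be a post-neighbor of $j$, and put $n=h_i-h_j$. If $\delta n>T$, then $h_j+T\le h_i$ and $d(i,j)\le\gamma2^{h_j+T}$. So $i$ claims a cell in $U(j)$.

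Otherwise, let $k\ge0$ be largest with $2^k-1\le(1-\delta)n$. Since $(1-\delta)n\le\delta n\le T$, we have $k\le K$. The level $h=2^k\lfloor h_i/2^k\rfloor$ satisfies
$$h_j+\delta n\;\le\;h_i-(2^k-1)\;\le\;h\;\le\;h_j+n\;<\;h_j+2^{k+1}/(1-\delta).$$
In particular $d(i,j)\le\gamma2^h$, so $i$ claims a $k$-checkpoint in $U(j)$. ∎

## 4 Feasibility in the Physical Model

### 4.1 Model

A set $S$ of links is *feasible* if there are powers $P(i)>0$ with
$$\frac{P(i)}{\sigma_i^\alpha}>\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}\qquad\text{for all }i\in S.\tag{1}$$
Multiplying two of these inequalities shows that any two links of a feasible set satisfy
$$d_{ij}d_{ji}>\sigma_i\sigma_j.\tag{2}$$

We use one external result. Define
$$\omega(j,i)=\frac{\sigma_i^\alpha\sigma_j^\alpha}{d_{ij}^\alpha d_{ji}^\alpha}+\frac{\sigma_j^\alpha}{d_{ij}^\alpha}+\frac{\sigma_j^\alpha}{d_{ji}^\alpha}.$$

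**Theorem 6** (Kesselheim [8, Section 3, Theorem 1]). *There is a constant $\varepsilon_0=\varepsilon_0(\alpha)>0$ with the following property. In any metric, a set $S$ of links with thresholds at least 1 is feasible if $\sum_{j\in S,\,j\prec i}\omega(j,i)\le\varepsilon_0$ for all $i\in S$.*

If $d(i,j)\ge\sigma_j$, then $l_i\le d_{ij}+l_j+d_{ji}\le3\max\{d_{ij},d_{ji}\}$. In that case,
$$\omega(j,i)\le\Big(\frac{\sigma_j}{d(i,j)}\Big)^{\alpha}\Big(2+\min\Big\{3^\alpha B,\ \Big(\frac{\sigma_i}{d(i,j)}\Big)^{\alpha}\Big\}\Big).\tag{3}$$

### 4.2 Feasibility of Independent Sets

Part (a) of the next theorem is a version of a theorem of [7]. We include its proof, since part (b) uses the same estimates.

**Theorem 7.** *Let $\gamma$ be a large enough constant.*

*(a) Every independent set of $G_H$ satisfies (1) with $P(i)=\sigma_i^{\tau\alpha}$.*

*(b) If $T\ge\log(BH)/(\alpha-m)$, every independent set of $G_T$ is feasible.*

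**Lemma 2.** *Let $0<a\le b$. Let $X$ be a set of links of mutual distance at least $a$, all at distance at least $b$ from a link $i$. Then $\sum_{j\in X}d(i,j)^{-\alpha}=O((b/a)^m\,b^{-\alpha})$.*

*Proof.* Represent each $j$ by its endpoint nearest to $i$. For each integer $e\ge0$, the doubling property allows at most $2C_0(2^{e+1}b/a)^m$ links with $2^eb\le d(i,j)<2^{e+1}b$. Each contributes at most $(2^eb)^{-\alpha}$. The sum over $e$ converges because $\alpha>m$. ∎

*Proof of Theorem 7.* The hidden constants in this proof do not depend on $\gamma$. Let $S$ be independent in $G_T$, and let $i\in S$. Links of $S$ with the same height $h$ are more than $\gamma2^h$ apart. For $n\ge0$, Lemma 2 therefore gives
$$\sum_{j\in S\setminus\{i\}:\ h_j=h_i-n}\Big(\frac{\sigma_j}{d(i,j)}\Big)^\alpha=O\big(\gamma^{-\alpha}2^{-(\alpha-m)\phi(n)}\big).\tag{4}$$

(a) Here $\phi(n)=\delta n$. We need $\sum_{j\ne i}\sigma_j^{\tau\alpha}\sigma_i^{(1-\tau)\alpha}/d_{ji}^\alpha<1$.

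The links of height $h_i-n$ contribute at most $O(2^{(1-\tau)\alpha n})$ times (4), which is
$$O\big(\gamma^{-\alpha}2^{-(\delta-\tau)(\alpha-m)n}\big).\tag{5}$$
The links of height $h_i+n$ are at distance more than $\gamma2^{h_i+\delta n}$ from $i$ and from each other. By Lemma 2 with $a=b$, they contribute $O(\gamma^{-\alpha}2^{-(\delta-\tau)\alpha n})$. Both series are geometric, so the total is $O(\gamma^{-\alpha})$.

(b) For $j\prec i$ in $S$ we have $d(i,j)>\gamma2^{h_j}\ge\sigma_j$, so (3) applies. Consider the links of height $h_i-n$.

If $\delta n\le T$, then $\sigma_i/d(i,j)\le2^{(1-\delta)n}\le2^{(1-\tau)n}$. Their contribution to $\sum_j\omega(j,i)$ is again bounded by (5).

If $\delta n>T$, their contribution is $O(\gamma^{-\alpha}B\,2^{-(\alpha-m)T})=O(\gamma^{-\alpha}/H)$, and there are at most $H$ such values of $n$. The total is $O(\gamma^{-\alpha})$, and Theorem 6 applies. ∎

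### 4.3 Randomized Admission

It remains to verify the capacity property. Put $\kappa=2(2^\alpha+1)$.

**Lemma 3.** *A feasible set contains at most $\kappa$ links that have sensitivity at least $a$ and an endpoint in a given set $Z$ of diameter at most $a$.*

*Proof.* Suppose $q$ of these links have their receivers in $Z$. Among them, $d_{ji}\le l_j+a\le2\sigma_j$. Applying (1) to the one that minimizes $P(i)/\sigma_i^\alpha$ gives $q-1<2^\alpha$.

Among the links with senders in $Z$, we have $d_{ji}\le a+l_i\le2\sigma_i$. Applying (1) to the one of least power gives the same bound. ∎

*Proof of the upper bounds in Theorems 1 and 2.* By Lemma 3, the resources of Theorem 5 have capacity $\kappa$. Whenever $G_T$ is a sketch, Theorem 4 thus gives the ratio $O(\log H+\log T\log\log T)$.

For Theorem 1, take $T=H$ and use Theorem 7(a).

For Theorem 2, take $T=\min\{H,\lceil\log(BH)/(\alpha-m)\rceil\}$, so that one part of Theorem 7 applies. Then $\log T\le\max\{\lambda,\log\log H\}+O(1)$, and the ratio is $O(\log H+\lambda\log\lambda)$. ∎

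*Remark.* Both upper bounds extend to the multi-channel multi-antenna setting of [7], with constants independent of the numbers of channels and antennas. Present the virtual links of a request consecutively, and give each channel its own resources, with halved weights. Add a resource of weight $1/6$ for each request and each antenna, and make links that share one adjacent. Each $U(j)$ gains three resources, so $\Lambda$ grows by a constant factor.

### 4.4 Deterministic Admission

*Proof of the upper bound in Theorem 3.* Fix $\mu\in(m,\alpha)$ and a large integer constant $t_0$. For $j\prec i$, let $t(j,i)$ be the least integer $t\ge0$ with $d(i,j)\le2^{h_j+t}$. Call $j$ a *$t$-satellite* of $i$ if $t=t(j,i)\le h_i-h_j$.

The algorithm admits a link whenever the admitted set $S$ would still satisfy:

- (i) $t(j,i)>t_0$ for all $j\prec i$ in $S$;
- (ii) for every $t$, each link of $S$ has at most $2^{\mu t}$ $t$-satellites in $S$.

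*Feasibility.* Fix $i\in S$ and consider $\sum_{j\prec i}(\sigma_j/d(i,j))^\alpha$. The satellites of $i$ contribute at most $\sum_{t>t_0}2^{\mu t}2^{\alpha(2-t)}$.

The other links of height $h=h_i-n$ are more than $2^h$ apart, and at distance more than $2^{h+\max\{n,t_0\}}$ from $i$. By Lemma 2, the non-satellites contribute $O(\sum_{n\ge0}2^{-(\alpha-m)\max\{n,t_0\}})$ in total.

Both sums tend to 0 as $t_0$ grows. Since $B$ is constant, (3) and Theorem 6 show that $S$ is feasible.

*Ratio.* Let $F$ be any feasible set. For any given link, any $h$ and any $t\ge0$, the set $F$ has $O(2^{mt})$ links of height at least $h$ within distance $2^{h+t}$ of that link. To see this, cover the two balls around its endpoints by $O(2^{mt})$ sets of diameter at most $2^h$, and apply Lemma 3. It follows that any link

- is a $t$-satellite of $O(1)$ links of $F$,
- has $O(H2^{mt})$ $t$-satellites in $F$, and
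- violates (i) together with $O(H)$ links of $F$.

Now let $S$ be the final set. A rejected link of the optimal solution is of one of three types.

1. It violates (i) together with a link of $S$. There are $O(H|S|)$ such links.
2. For some $t$, it has more than $2^{\mu t}$ $t$-satellites in $S$. By double counting, there are $O(2^{-\mu t}|S|)$ such links for each $t$.
3. For some $t$, it is a $t$-satellite of a link of $S$ that has $\lfloor2^{\mu t}\rfloor$ $t$-satellites in $S$. Since $S$ is feasible, double counting shows that $S$ has $O(2^{-\mu t}|S|)$ such saturated links. Each accounts for $O(H2^{mt})$ rejections.

As $\mu>m$, summing over $t$ gives $\mathrm{OPT}=O(H|S|)$. ∎

## 5 Limitations of Online Algorithms

Fix a $c$-competitive algorithm. The *mass* of a set of presented links is the expected number of them that it admits. Later arrivals do not change this mass. Our adversary reacts only to masses, never to coin tosses, so each sequence that it builds can be fixed in advance. All instances lie on the real line.

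A *block* is a set of integers of the form $\{a2^k,\dots,(a+1)2^k-1\}$. For a block $J$ with at least two elements, $J^0$ and $J^1$ denote its first and second halves.

### 5.1 Bounded Thresholds

We start from the classical nested-interval argument of call control [1, 2]. Let $W$ be a power of two. A *phase* of width $W$ consists of $N$ *copies*, each with one link for every block $I\subseteq\{0,\dots,W-1\}$. *Generation* $g$ consists of the $N2^g$ links whose blocks have size $W/2^g$. The generations arrive in the order $g=0,\dots,\log W$. The *chain* of a copy at position $q$ is the set of its links whose blocks contain $q$.

**Lemma 4.** *Suppose that every generation of a phase is feasible, and that at most $N/(2c)$ links precede the phase. Then some chain has mass at least $(1+\log W)/(4c)$.*

*Proof.* Let $X_g$ be the mass of generation $g$. The input could end after that generation, so
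$$X_0+\dots+X_g\ \ge\ \frac{N2^g}{c}-\frac{N}{2c}\ \ge\ \frac{N2^g}{2c}.$$
Multiplying by $2^{-g}$ and summing over $g$ gives $2\sum_g2^{-g}X_g\ge N(1+\log W)/(2c)$. The average mass of a chain is $\frac1N\sum_g2^{-g}X_g$. ∎

**Proposition 1.** *With all thresholds equal to 1 and adjustable power, randomized algorithms have ratio $\Omega(\log\log\Delta)$, and deterministic algorithms have ratio $\Omega(\log\Delta)$.*

*Proof.* Let $M$ be a large constant, and let $W=\Theta(\log\Delta)$ be a power of two with $2M^{W-1}\le\Delta$. Represent the block $\{a,\dots,b\}$ by the link with sender $-M^b$ and receiver $M^a$.

If the block $\{a',\dots,b'\}$ of $j$ is contained in the block $\{a,\dots,b\}$ of $i$, then
$$d_{ij}d_{ji}-l_il_j=(M^b-M^{b'})(M^a-M^{a'})\le0.$$
By (2), the two links cannot both be admitted.

If instead $b'<a$, then $j\prec i$ and $\sigma_j/d(i,j)\le4M^{-(a-b')}$. Disjoint blocks have distinct values of $b'$. By (3) and Theorem 6, every generation is therefore feasible when $M$ is large.

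Apply Lemma 4 with $N=1$. Each chain has mass at most 1, so $c\ge(1+\log W)/4$.

A deterministic algorithm with finite ratio must admit the first link. It must then reject all the others, so $c\ge W$. ∎

This completes the proof of Theorem 3.

### 5.2 The Counter Construction

In Theorem 5, post-neighbors fall into $\Theta(\log H)$ classes, one for each order of magnitude of the height difference. With $D$ such classes, a phase can force mass $\Omega(\log D)/c$ onto one of them. We want to do this for many classes at once.

There are two obstacles. The algorithm decides which class receives the mass, and moving on to exploit that class forfeits the mass in all lower classes. However, this is how a binary counter behaves when a bit is set and the lower bits are cleared. Its value increases, so it must eventually have many ones. That can take exponentially many phases, but a set of heights shaped like a Cantor set has room for them.

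For a decreasing sequence of nonnegative integers $\eta(0)>\dots>\eta(2^D-1)$ and a block $J$ of indices, put
$$\operatorname{span}(J)=\eta(\min J)-\eta(\max J),\qquad \operatorname{gap}(J)=\eta(\max J^0)-\eta(\min J^1).$$
Let $\theta=\max\{8,\lceil1/(1-\delta)\rceil\}$. The sequence is a *$(D,u)$-ladder* if every block $J$ with at least two elements satisfies
$$\operatorname{gap}(J)\ge\theta\,\big(u+\operatorname{span}(J^0)+\operatorname{span}(J^1)\big).\tag{6}$$

For positive integers $D$ and $u$, there is such a ladder with values at most $2uC^D$, where $C=4\theta+2$. Indeed, let $\eta(x)=u\sum_{k<D}(1-x_k)C^{k+1}$, where $x_k$ is bit $k$ of $x$. If $|J|=2^{k+1}$, both halves have the same span $s$, and $u+s\le2uC^k$. Hence
$$\operatorname{gap}(J)=uC^{k+1}-s\ge4\theta uC^k\ge\theta(u+2s).$$

**Theorem 8.** *Let $D$ be a large enough power of two, let $u=4^D$, and let $\eta$ be a $(D,u)$-ladder. For each $p\in\mathbb R$ and each value $h$ of $\eta$, fix a legal input link of sensitivity $2^h$ whose left endpoint, called its anchor, is $p$. Say that links $i,j$ with anchors $p_i,p_j$ are close if*
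$$|p_i-p_j|\le\tfrac14\sqrt{\sigma_i\sigma_j}.$$
*If the algorithm never admits two close links of different sensitivities from this family, then $c=\Omega(D\log D)$.*

*Proof.* We may assume $c\le D^2$. If bit $k$ of $x$ is zero, let $x[k]$ be obtained from $x$ by setting bit $k$ and clearing all lower bits. Note that $x[k]>x$, and that $x[k]$ increases with $k$.

The adversary keeps a counter $x\in\{0,\dots,2^D-1\}$ and a point $z$, both initially 0. For each bit $k$ that is set in $x$, it also stores a chain $Q_k$. While $x$ has fewer than $D/2$ ones, it runs a phase of width $W=D/4$. Phase number $\nu=1,2,\dots$ is as follows.

1. Choose zero bits $k_0<\dots<k_{W-1}$ of $x$ with another zero bit between any two of them. Taking every second zero bit achieves this.
2. Use $N=D^{4\nu}$ copies, with *base points* $z+e\,2^{\eta(x)+u}$ for $e=0,\dots,N-1$. In the copy with base point $y$, the link of the block $\{a,\dots,b\}$ has
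$$\text{height }\ \eta(x[k_a]-1)\qquad\text{and anchor }\ y+2^{\eta(x[k_b])}.$$
3. After presenting the phase, take a chain of largest mass, say at base point $y$ and position $q$. With $k=k_q$, store this chain as $Q_k$ and discard the chains of all lower bits. Set $x\leftarrow x[k]$ and $z\leftarrow y$.

The counter increases in each phase, so the process stops within $2^D$ phases. In particular, $N\le2^u$ throughout.

Lengths are at most sensitivities, so each copy lies in $[y,\,y+2^{\eta(x)+1}]$. Hence a phase that starts in the state $(x,z)$ lies, with its base points, inside
$$[\,z,\ z+2^{\eta(x)+2u}\,].\tag{7}$$

**Claim 1.** *Every generation is independent in $G_H$, and hence feasible.*

*Proof.* Links in different copies have heights at most $\eta(x)$ and are at distance at least $(2^u-2)2^{\eta(x)}>\gamma2^{\eta(x)}$. So they are not adjacent.

Let $i$ and $j$ belong to the same copy, with blocks $\{a,\dots,b\}$ and $\{a',\dots,b'\}$, where $b<a'$. Let $k$ be a zero bit of $x$ with $k_b<k<k_{a'}$, and let $J$ be the block of size $2^{k+1}$ containing $x$.

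The indices $x[k_a]-1$ and $x[k_b]$ differ from $x$ only below bit $k$, so they lie in $J^0$. The indices $x[k_{a'}]-1$ and $x[k_{b'}]$ are at least $\min J^1$. Thus $j\prec i$, and with $h=\eta(x[k_b])$ we have
$$h_i\le h+\operatorname{span}(J^0),\qquad h_j\le h-\operatorname{gap}(J).$$

Link $i$ starts at $y+2^h$, while $j$ ends no later than $y+2^{h-\operatorname{gap}(J)+1}$. So $d(i,j)\ge2^{h-1}$. On the other hand, (6) gives
$$h_j+\delta(h_i-h_j)\le h+\operatorname{span}(J^0)-(1-\delta)\operatorname{gap}(J)\le h-u.$$
As $2^{u-1}>\gamma$, the links are not adjacent. ∎

**Claim 2.** *Any two links in the chains stored at the end are close.*

*Proof.* Let $i\in Q_k$ and $j\in Q_{k'}$, with $k'\le k$. Let $(x',z')$ be the state just after $Q_k$ was stored. Let $J$ be the block of size $2^{k+1}$ containing $x'$, so that $x'=\min J^1$.

In the phase that produced $Q_k$, the block $\{a,\dots,b\}$ of $i$ satisfied $k_a\le k\le k_b$. Therefore
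$$h_i\ge\eta(x'-1)=\eta(x')+\operatorname{gap}(J),\qquad z'\le p_i\le z'+2^{\eta(x')}.\tag{8}$$
If $k'=k$, then (8) also holds for $j$.

Suppose $k'<k$. Then $Q_{k'}$ was stored after $Q_k$. Since $Q_k$ survives to the end, only bits below $k$ were chosen after it was stored, so the counter stayed in $J^1$. By (8), applied to the phase that produced $Q_{k'}$, the height of $j$ is at least the value of $\eta$ at some index in $J^1$. Also, $\eta(x)$ drops by at least 1 in each phase. By (7), all later links thus lie between $z'$ and $z'+2^{\eta(x')+2u+1}$.

In both cases,
$$h_j\ge\eta(x')-\operatorname{span}(J^1),\qquad |p_i-p_j|\le2^{\eta(x')+2u+1}.$$
By (6) and (8), $(h_i+h_j)/2\ge\eta(x')+4u$. Hence $i$ and $j$ are close. ∎

Phase $\nu$ has fewer than $D^{4\nu+1}/2$ links. So a phase with $N$ copies is preceded by at most $N/D^3\le N/(2c)$ links. By Claim 1 and Lemma 4, every stored chain has mass at least $(\log D-1)/(4c)$.

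At the end, at least $D/2$ disjoint chains are stored. By Claim 2 and the hypothesis, the links admitted from them all have the same sensitivity $\sigma$. Their anchors then form a set of diameter at most $\sigma$, so there are at most $\kappa$ of them, by Lemma 3. Therefore
$$\frac D2\cdot\frac{\log D-1}{4c}\le\kappa.\qquad∎$$

### 5.3 Optimality for General Thresholds

*Proof of the lower bound in Theorem 2.* By Proposition 1, it suffices to prove $c=\Omega(\lambda\log\lambda)$ for large $\lambda$.

There is a $(D,4^D)$-ladder with values $2^{O(D)}$. We can therefore choose a power of two $D=\Omega(\lambda)$ for which all its values are at most $\min\{\log\Delta,\ (\log B)/\alpha\}$. For anchor $p$ and height $h$, use the link from $p$ to $p+1$ with threshold $2^{\alpha h}$.

Let $i,j$ be close, with $\sigma_i>\sigma_j$. Then $\sigma_i\ge4\sigma_j\ge4$. Both $d_{ij}$ and $d_{ji}$ are at most $|p_i-p_j|+1\le\sqrt{\sigma_i\sigma_j}$. By (2), no powers make the pair feasible, so Theorem 8 applies. ∎

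### 5.4 Optimality for Oblivious Power

With equal thresholds, close links can coexist under suitable powers. We show that any fixed oblivious assignment fails on some ladder. For this we need a tree version of the Erdős–Szekeres theorem on monotone subsequences.

A *tree* of depth 0 is a single integer. A tree of depth $D+1$ is the union of two trees of depth $D$, one in $J^0$ and the other in $J^1$, for some block $J$. Restricting an $(n,u)$-ladder to a tree of depth $D$ gives a $(D,u)$-ladder, since gaps can only grow and spans can only shrink.

**Lemma 5.** *Every real function $\psi$ on $\{0,\dots,2^{10D}-1\}$ is monotone on some tree of depth $D$.*

*Proof.* For a nonempty set $X$, let $\operatorname{up}(X)$ and $\operatorname{down}(X)$ be the largest depths of trees in $X$ on which $\psi$ is non-decreasing and non-increasing, respectively. Let $f(X)$ be their sum. We show by induction that if $X$ lies in a block $J$ of size $2^n$, then
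$$|X|\le(4/3)^n\,6^{f(X)}.$$

This is clear for $n=0$. If one half of $J$ contains at least $3/4$ of $X$, apply the hypothesis to that part.

Otherwise both halves contain more than $|X|/4$ elements of $X$. Compare the medians of $\psi$ on the two parts, and suppose that the first is not larger; the other case is symmetric. We obtain sets $Y^0\subseteq X\cap J^0$ and $Y^1\subseteq X\cap J^1$, each of size at least $|X|/8$, with $\max\psi(Y^0)\le\min\psi(Y^1)$.

Then $\operatorname{up}(X)\ge1+\min\{\operatorname{up}(Y^0),\operatorname{up}(Y^1)\}$. So one of the two sets, say $Y$, has $f(Y)\le f(X)-1$. Thus
$$|X|\le8|Y|\le8\,(4/3)^{n-1}6^{f(X)-1}=(4/3)^n6^{f(X)}.$$

For the whole domain this gives $6^{f(X)}\ge(3/2)^{10D}>6^{2D}$. One of the two depths is therefore at least $D$. ∎

*Proof of the lower bound in Theorem 1.* Give all links the same threshold, so that the assignment is a function $P(\sigma)$ of the sensitivity. Put $\psi(\sigma)=P(\sigma)/\sigma^{\alpha/2}$.

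Choose a power of two $D=\Omega(\log\log\Delta)$ for which there is a $(10D,4^D)$-ladder with values at most $\log\Delta$. By Lemma 5, it contains a $(D,4^D)$-ladder on which $\psi(2^h)$ is monotone in the height $h$. If $\psi$ is non-decreasing there, place every sender at its anchor. Otherwise, place every receiver at its anchor.

Let $i,j$ be close, with $\sigma_i>\sigma_j$. Since $l_j\le\sigma_j\le\sigma_i/4$, both endpoints of $j$ are within $\sqrt{\sigma_i\sigma_j}$ of $p_i$. In the first case,
$$\frac{P(\sigma_i)}{d_{ij}^\alpha}\ge\frac{\psi(\sigma_i)}{\sigma_j^{\alpha/2}}\ge\frac{P(\sigma_j)}{\sigma_j^\alpha},$$
so $j$ violates (1). In the second case,
$$\frac{P(\sigma_j)}{d_{ji}^\alpha}\ge\frac{\psi(\sigma_j)}{\sigma_i^{\alpha/2}}\ge\frac{P(\sigma_i)}{\sigma_i^\alpha},$$
so $i$ violates (1). Theorem 8 now gives $c=\Omega(D\log D)$. ∎

## 6 Context

### 6.1 Related Work

Worst-case admission control in the physical model was studied in [5], which also treats requests of finite duration. Göbel et al. [6] gave algorithms for stochastic arrivals in graphs of bounded inductive independence, and these are the algorithms applied in [7]. Sketches, the graphs with $f(x)=\gamma x^\delta$ and their feasibility under oblivious power are due to [7].

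Several of our tools come from call control in wired networks. Exponential prices are due to Awerbuch, Azar and Plotkin [1]. For disjoint paths in a tree, Awerbuch, Gawlick, Leighton and Rabani [3] obtained a ratio logarithmic in the diameter. Leonardi et al. [9] obtained it by a deterministic filter followed by random selection, and a similar selection step appears in [6].

The term $\log\log\Delta$ in Theorem 2 reflects this analogy: the cells claimed by a link resemble a path in a tree of depth $\log\Delta$. The term $\lambda\log\lambda$ has no counterpart for paths in trees. It comes from the checkpoints and the counter construction, which are the main new ingredients.

### 6.2 Modeling Issues

Between our two power regimes lies a third, in which a power is chosen freely on admission and never changed. For $B\ge\Delta$, Theorems 1 and 2 settle this regime too. For constant $B$, they place its randomized ratio between $\Omega(\log\log\Delta)$ and $O(\log\log\Delta\cdot\log\log\log\Delta)$. We have not closed this gap.

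## 7 Conclusions

The doubly logarithmic tightness of sketches for arbitrary rates reflects a property of the physical model itself. Every online algorithm pays it in the worst case, multiplied by its logarithm, and an algorithm that uses a sketch pays no more. It would be interesting to determine the ratio for weighted links, and to see how much of it remains when admitted links may be preempted.

## References

1. B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.
2. B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén. Competitive non-preemptive call control. *SODA*, 1994.
3. B. Awerbuch, R. Gawlick, T. Leighton and Y. Rabani. On-line admission control and circuit routing for high performance computing and communication. *FOCS*, 1994.
4. I. Caragiannis, A. V. Fishkin, C. Kaklamanis and E. Papaioannou. Randomized on-line algorithms and lower bounds for computing large independent sets in disk graphs. *Discrete Applied Mathematics* 155, 2007.
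5. A. Fanghänel, S. Geulen, M. Hoefer and B. Vöcking. Online capacity maximization in wireless networks. *Journal of Scheduling* 16, 2013. Preliminary version in *SPAA*, 2010.
6. O. Göbel, M. Hoefer, T. Kesselheim, T. Schleiden and B. Vöcking. Online independent set beyond the worst-case: secretaries, prophets, and periods. *ICALP*, 2014. arXiv:1307.3192.
7. M. M. Halldórsson and T. Tonoyan. Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964, 2018.
8. T. Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. *ESA*, 2012. arXiv:1205.1331.
9. S. Leonardi, A. Marchetti-Spaccamela, A. Presciutti and A. Rosén. On-line randomized call control revisited. *SIAM Journal on Computing* 31, 2001.
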